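\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\G}{\mathbb{G}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Learning Differential Graphs From Uncalibrated Data:\\ Unknown Gains Are Free, Unknown Signs Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Direct estimators of differential graphs recover a sparse difference between two dense Gaussian precision matrices from few samples, provided that both data sets are measured on the same scale. We study the problem when, in each data set, the $m$ attributes of each of the $p$ nodes are multiplied by an unknown matrix from a closed group $\G$. We prove a dichotomy. If $\G$ has no nontrivial compact subgroup, then $s$ changed edges of constant strength can be recovered from ${\cal O}(s\ln p)$ samples, and the change can be estimated at the minimax rate of the calibrated problem. For positive gains and triangular cross-talk the estimators run in polynomial time. They need bounded eigenvalues, but no irrepresentability condition and no sparsity of either network. In particular, a sparse change in partial correlations can be located even when the partial correlations themselves cannot be estimated. If $\G$ has a nontrivial compact subgroup, such as sign flips, then for every $\epsilon>0$ there is an edge of constant strength whose appearance cannot be detected from $p^{1-\epsilon}$ samples. This holds even if the first network and the location of the edge are known.
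\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} Gaussian graphical model (GGM) with $p$ nodes and $m$ attributes per node is a law $\cN(0,\Omega^{-1})$ on $\mathbb{R}^{mp}$. Nodes $k$ and $\ell$ are conditionally independent given the others exactly when the $m\times m$ block $\Omega^{(k\ell)}$ vanishes \cite{Kolar14}. Two populations $x$ and $y$ are usually compared through the differential graph, whose edges are the nonzero blocks of $\Omega_y-\Omega_x$. When this graph is sparse, it can be learned from a number of samples logarithmic in $p$, even if both GGMs are dense \cite{Zhao14,Yuan17,Tugnait24}.

The purpose of a differential graph is to show which conditional dependencies have changed. These dependencies do not depend on the units of measurement, but $\Omega_y-\Omega_x$ does. In a dense GGM, rescaling one variable in one population creates $p-1$ false edges. Unknown rescalings are to be expected when the two data sets come from different instruments, sites or batches.

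The common remedy is to scale every variable to unit variance within each data set. This is done in the air-quality study of Tugnait \cite{Tugnait24}, which compares two different sets of monitoring stations. It does not solve the problem. Take $p=3$, $m=1$ and precision matrices with unit diagonal. Let $\Omega_x$ have the single edge $\{2,3\}$, and let $\Omega_y$ have the edges $\{1,2\}$ and $\{2,3\}$, all of weight $1/2$. After standardization, the $(2,3)$ entries of the precision matrices are $2/3$ and $\sqrt3/2$. An unchanged edge is thus reported as changed, even with infinite data.

For $m=1$ the scale-free target is the difference of the partial correlations $-\Omega_{k\ell}/\sqrt{\Omega_{kk}\Omega_{\ell\ell}}$. These involve the conditional variances $1/\Omega_{kk}$, which cannot be estimated in a dense GGM from a logarithmic number of samples. It might therefore seem that one has to give up either dense networks or invariance. We show that both can be kept, and we determine exactly which groups of node-wise transformations can be tolerated.

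\subsection{Related Work}
Direct estimation of $\Omega_y-\Omega_x$ by a Dantzig-type program is due to \cite{Zhao14}, and estimators based on the D-trace loss are analyzed in \cite{Yuan17,Jiang18}. Our starting point is the multi-attribute extension \cite{Tugnait24}. For fixed $m$ and $s$ changed edges, it gives Frobenius error ${\cal O}(s^{3/2}\sqrt{\ln(p)/n})$ from $n\gtrsim s^2\ln p$ samples, and support recovery under an irrepresentability condition. Non-convex penalties are treated in \cite{Tugnait25} and functional data in \cite{Zhao22}. A minimax rate for a single-attribute class is obtained in \cite[App.~M]{Zhao24}. All of these assume a common scale. The copula model of \cite{Xu16} allows unknown marginal transformations, but its target is the difference of inverse correlation matrices, which has the false edge seen above.

Several notions of network difference are reviewed in \cite{Shojaie21}. That changes of conditional variance create spurious edges is well known, and differences of partial correlations are used instead in \cite{Liu17,Tan22}. The guarantees of \cite{Liu17} require each network to be sparse. Inference on a single partial correlation without sparsity is possible under additional learnability conditions \cite{Lin26}. Without such conditions, estimating a conditional variance takes nearly linearly many samples \cite{Verzelen18,Kong18}. We know of no earlier recovery guarantee for changes in partial correlations between dense networks with $n\ll p$.

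We borrow several techniques. Reducing correlations by conditioning, with a potential that bounds the number of steps, appears in \cite{Raghavendra12,Bresler15,Kelner20}. Our bias correction is in the spirit of \cite{Zhang14,Javanmard14}, and iterative thresholding with decreasing thresholds is analyzed in \cite{Maleki09}. Our impossibility proof applies the information-percolation method of \cite{Polyanskiy20,Abbe20}.

\subsection{Our Contributions}
We let each node in each population be transformed by an unknown element of a closed group $\G\subseteq GL(m,\mathbb{R})$. No bound is imposed on these $2p$ matrices. We call $\G$ \emph{rigid} if its only compact subgroup is $\{I\}$.

For every rigid group we estimate the change at the Frobenius rate $\sqrt{s(m^2+\ln p)/n}$ (Theorem 1) and at the blockwise rate $\sqrt{(m^2+\ln p)/n}$, and we recover its support (Theorem 2). Both rates are optimal even when the calibration is known. For every other group we prove a nearly linear lower bound on the sample size needed to detect one new edge (Theorem 3). So $m(m+1)/2$ unknown real parameters per node can cost only a constant factor in the error, while one unknown sign per node removes the logarithmic dependence on $p$.

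\subsection{Outline and Notation}
Sec.~\ref{model} defines the model, Sec.~\ref{alg} describes the estimators, and Sec.~\ref{TA} states the results. Appendix~\ref{appA} proves Theorems 1 and 2, and Appendix~\ref{appB} proves Theorem 3.

We write $[p]=\{1,\dots,p\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The set $\cP(K)$ consists of the symmetric matrices, of any size, with eigenvalues in $[1/K,K]$. For node sets $F,F'$, the submatrix of $M$ with block rows $F$ and block columns $F'$ is $M^{(FF')}$. The matrix $I_F$ consists of the block rows $F$ of the identity. For block diagonal $T$ we write $T_F=T^{(FF)}$. As in \cite{Kolar14,Tugnait24}, $\cC(M)$ is the matrix of the Frobenius norms of the blocks, so that
\[
\|\cC(M)\|_\infty=\max_{k,\ell}\|M^{(k\ell)}\|_F,\qquad \|\cC(M)\|_1=\sum_{k,\ell}\|M^{(k\ell)}\|_F .
\]
For a covariance matrix $\Sigma$ and a node set $B$, the conditional covariance is
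\[
\Sigma_{|B}=\Sigma-\Sigma I_B^\top(\Sigma^{(BB)})^{-1}I_B\Sigma .
\]
It vanishes on the block rows and columns $B$. On the remaining nodes it is the inverse of the corresponding principal submatrix of $\Sigma^{-1}$, when $\Sigma$ is invertible.

\section{Uncalibrated Model and Conditional D-Trace Equations}\label{model}
Let $\Omega_x^*,\Omega_y^*\in\cP(\kappa)$ be $mp\times mp$ precision matrices, $p\ge2$, and put $\Delta^*=\Omega_y^*-\Omega_x^*$. We assume that
\begin{equation}\label{diag}
\Delta^{*(kk)}=0\quad\text{for all }k .
\end{equation}
The edgeset $\cE_\Delta=\{\{k,\ell\}:\Delta^{*(k\ell)}\ne0\}$ has at most $s$ edges and maximum degree at most $d$, where $1\le d\le s$. We observe mutually independent samples
\begin{equation}\label{obs}
x(t)\sim\cN\big(0,D_x(\Omega_x^*)^{-1}D_x^\top\big),\ \ t\in[n_x],\qquad
y(t)\sim\cN\big(0,D_y(\Omega_y^*)^{-1}D_y^\top\big),\ \ t\in[n_y].
\end{equation}
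The calibrations $D_x,D_y$ are unknown block diagonal matrices with blocks in $\G$. Put
\[
n=\min(n_x,n_y),\qquad L=m+\ln p,\qquad \lambda_n=\sqrt{(m^2+\ln p)/n}.
\]
An estimate $\hat\Delta$ has to be reported in some units, and we use those of the $x$ data. Its error in calibrated units is
\begin{equation}\label{err}
E=D_x^\top\hat\Delta D_x-\Delta^* .
\end{equation}
If $x$ is the reference data set, so that $D_x=I$, this is the usual error.

The main example of a rigid group is the group $\T_m$ of upper triangular matrices with positive diagonal. It contains all positive attribute-wise gains. For $\G=\T_m$, condition (\ref{diag}) is only a normalization. Indeed, for any observed precision matrix one can take the blocks of $D_x^{-1}$, or of $D_y^{-1}$, to be the Cholesky factors of its diagonal blocks. Then $\Omega_x^*$ and $\Omega_y^*$ have identity diagonal blocks. For $m=1$, $\cE_\Delta$ is then exactly the set of pairs whose partial correlation has changed. For smaller groups, (\ref{diag}) is an assumption. Groups that contain a sign flip, a permutation of attributes or a nontrivial rotation are not rigid.

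The direct methods of \cite{Zhao14,Yuan17} rest on the identity $\Sigma-\Sigma'=\Sigma\Theta\Sigma'$, where $\Theta=\Sigma'^{-1}-\Sigma^{-1}$. Applying it to principal submatrices of the two precision matrices gives, for \emph{every} node set $B$,
\begin{equation}\label{key}
\Sigma_{|B}-\Sigma'_{|B}=\Sigma_{|B}\,\Theta\,\Sigma'_{|B}.
\end{equation}
For each node or pair of nodes $e$, we will choose $B$ so that, given $B$, no single remaining node is strongly correlated with $e$. The $(e,e)$ block of (\ref{key}) then depends only weakly on the unknowns outside $e$. The remaining nodes may still jointly explain much of the variance at $e$. This prevents estimation of the individual conditional variances, but it does not affect (\ref{key}).

\section{Estimation}\label{alg}
Fix an integer $R\ge1$ and put $K=4\kappa^3$. The procedure uses a parameter $\mu>0$ and constants $\gamma,C_a,C_b\ge1$. From each data set take disjoint folds $0,1,\dots,R+1$, each of size $\nu=\lfloor n/(R+2)\rfloor$. If any step below is undefined, return $\hat\Delta=0$.

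\subsection{Coarse Normalization}
For $z\in\{x,y\}$ and $k\in[p]$, let $\hat\Sigma_z^{(kk)}$ be the sample covariance of node $k$ in fold $0$. Choose $N_{z,k}\in\G$ with $N_{z,k}\hat\Sigma_z^{(kk)}N_{z,k}^\top\in\cP(2\kappa)$. Multiply all other $z$ samples by $N_z=\operatorname{diag}(N_{z,1},\dots,N_{z,p})$. From now on $x$ and $y$ denote these normalized samples. This step only makes the calibrations bounded.

\subsection{Conditioning Sets}
Let $S_z^{r,B}$ be the residual covariance of fold $r$ after regression on the nodes $B$. That is, if $\hat\Sigma$ is the sample covariance of the $z$ data in that fold, then $S_z^{r,B}=\frac{\nu}{\nu-m|B|}\hat\Sigma_{|B}$.

For each $e\subseteq[p]$ with $|e|\in\{1,2\}$, set $B_0=\emptyset$ and carry out the following for $r=1,\dots,R$.
\begin{itemize}
\item[(a)] Put $S_z=S_z^{r,B_{r-1}}$, $\mu_r=\gamma^{r-1}\mu$ and $A=\emptyset$.
\item[(b)] While there are $\ell\notin e\cup B_{r-1}\cup A$ and $z\in\{x,y\}$ with $\|(S_{z|A})^{(e\ell)}\|_F>\mu_r$, add one such $\ell$ to $A$.
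\item[(c)] Put $A_r=A$ and $B_r=B_{r-1}\cup A_r$.
\end{itemize}
Each round corrects, with fresh data, the overfitting of the previous round. Finally, with $S_z=S_z^{R+1,B_R}$, define
\begin{equation}\label{JW}
J_{z,e}=(S_z^{(ee)})^{-1},\qquad W_{z,e}=J_{z,e}I_eS_z,\qquad V_{z,e}=W_{z,e}-I_e .
\end{equation}
The block columns $e$ of $V_{z,e}$ vanish. For a matrix $\Theta$ and an invertible block diagonal $T$, define the bias term
\begin{equation}\label{bias}
\cB_e(\Theta,T)=W_{x,e}\Theta T^{-1}W_{y,e}^\top T_e-\Theta^{(ee)}
=V_{x,e}\Theta I_e^\top+W_{x,e}\Theta T^{-1}V_{y,e}^\top T_e .
\end{equation}
We abbreviate the index $\{k\}$ to $k$.

\subsection{Alternating Updates}
We now estimate the normalized change $\Theta$ together with the relative calibration $T$. Start from $(\Theta,T)=(0,I)$ and put
\[
a_i=C_a(\lambda_n+2^{-i}\sqrt m),\qquad\text{so that}\quad a_{i+1}=(C_a\lambda_n+a_i)/2 .
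\]
In iteration $i=0,\dots,\lceil\log_2n\rceil-1$, replace $(\Theta,T)$ by $(\Theta^+,T^+)$, computed as follows.

\noindent{\bf Calibration update}: For every $k$, take
\begin{equation}\label{cal}
T_k^+\in\arg\min\big\{\|g^\top J_{y,k}g-J_{x,k}-\cB_k(\Theta,T)\|_F:\ g\in\G,\ g^\top J_{y,k}g\in\cP(2K)\big\}.
\end{equation}
Then use one of the next two updates, the same one in all iterations.

\noindent{\bf Edge update (L)}: Put $\bar S_x=S_x^{R+1,\emptyset}$ and $\bar S_T=T^{-1}S_y^{R+1,\emptyset}T^{-\top}$. Apply the group lasso estimator of \cite{Tugnait24} to the recalibrated data:
\begin{equation}\label{lasso}
\Theta^+\in\arg\min_M\ \tfrac12\tr(\bar S_xM\bar S_{T^+}M^\top)-\tr\big(M(\bar S_x-\bar S_{T^+})\big)+2C_ba_{i+1}\|\cC(M)\|_1 .
\end{equation}

\noindent{\bf Edge update (H)}: For $e=\{k,\ell\}$ with $k<\ell$, let $Z^{(k\ell)}$ be the $(k,\ell)$ block of
\begin{equation}\label{Z}
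(T_e^+)^\top J_{y,e}T_e^+-J_{x,e}-\cB_e(\Theta,T).
\end{equation}
Set $\Theta^{+(k\ell)}=Z^{(k\ell)}$ if $\|Z^{(k\ell)}\|_F>a_{i+1}/2$, and set it to zero otherwise. Complete $\Theta^+$ to a symmetric matrix with zero diagonal blocks.

The output is $\hat\Delta=N_x^\top\Theta N_x$ for the final $\Theta$. Under update (H), $\hat\cE_\Delta$ is the set of pairs at which $\hat\Delta$ has a nonzero block.

\subsection{Computational Complexity}
There are ${\cal O}(p^2)$ sets $e$, each requiring at most $p$ greedy steps, and ${\cal O}(\ln n)$ iterations. Problem (\ref{lasso}) is convex. The group enters only through problems in $m^2$ variables. For $\G=\T_m$ these have closed-form solutions. Write $\operatorname{ch}(M)$ for the $U\in\T_m$ with $U^\top U=M$. Then $N_{z,k}=\operatorname{ch}((\hat\Sigma_z^{(kk)})^{-1})$. To solve (\ref{cal}), symmetrize $J_{x,k}+\cB_k(\Theta,T)$ and clip its eigenvalues to $[1/(2K),2K]$. If $M$ is the result, then $T_k^+=\operatorname{ch}(J_{y,k})^{-1}\operatorname{ch}(M)$. The running time is thus polynomial in $m$, $p$ and $n$. For a subgroup of $\T_m$ one can run the procedure with $\T_m$ itself.

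\section{Theoretical Analysis}\label{TA}
Let $\G$ be rigid and fix $\tau>0$. Theorems 1 and 2 hold for suitable constants $\gamma,C_a,C_b,C_1,C_2$ that depend only on $\kappa$, $R$, $\tau$ and $\G$. \emph{For $\G\subseteq\T_m$ they depend only on $\kappa$, $R$ and $\tau$, and not on $m$.} For $\alpha,\sigma\ge1$, we say that condition $\mathsf{A}(\alpha,\sigma)$ holds if
\begin{equation}\label{cond}
C_1(m\alpha)^{1/R}\,\frac{mL}{n}\ \le\ \mu^2\ \le\ \frac1{C_1\sigma}.
\end{equation}
Such a $\mu$ exists exactly when $n\ge C_1^2(m\alpha)^{1/R}\sigma m(m+\ln p)$. Recall the error $E$ from (\ref{err}).

{\bf Theorem 1}. Let $\G$ be rigid, assume $\mathsf{A}(s,s)$, and use update (L). For every model of Sec.~\ref{model}, with probability at least $1-p^{-\tau}$,
\[
\|E\|_F\le C_2\sqrt{\frac{s(m^2+\ln p)}{n}}\quad\bullet
\]

{\bf Theorem 2}. Let $\G$ be rigid and use update (H). For every model of Sec.~\ref{model}, under $\mathsf{A}(d,s+d^2)$, the following hold with probability at least $1-p^{-\tau}$.
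\begin{itemize}
\item[(i)] $\|\cC(E)\|_\infty\le C_2\lambda_n$.
\item[(ii)] $\hat\cE_\Delta\subseteq\cE_\Delta$, and hence $\|E\|_F\le C_2\sqrt{2s}\,\lambda_n$.
\item[(iii)] If $\|\Delta^{*(k\ell)}\|_F>C_2\lambda_n$ on every edge, then $\hat\cE_\Delta=\cE_\Delta$.
\end{itemize}
Suppose instead that $\|\Delta^{*(k\ell)}\|_F\ge\beta$ on every edge, where $0<\beta\le1$, and assume $\mathsf{A}(\beta^{-2},s\beta^{-2})$. Then, with the same probability and for any degree,
\begin{itemize}
\item[(iv)] the blocks $Z^{(k\ell)}$ of the first iteration satisfy $\cE_\Delta=\{\{k,\ell\}:\|Z^{(k\ell)}\|_F>\beta/(8\kappa^2)\}\quad\bullet$
\end{itemize}

The next result is the converse.

{\bf Theorem 3}. Let $\G$ be closed and not rigid. There are $\kappa_0,c_1>0$, depending only on $\G$, with the following property. For all integers $q\ge2$ and $p\ge q+2$ there are $\Omega_0,\Omega_1\in\cP(\kappa_0)$ that agree outside the blocks $(1,2)$ and $(2,1)$, with
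\[
\Omega_0^{(12)}=0,\qquad\|\Omega_1^{(12)}\|_F\ge c_15^{-q},
\]
such that every test $\psi$ satisfies
\begin{equation}\label{lb}
\sup_DP_{0,D}(\psi=1)+\sup_DP_{1,D}(\psi=0)\ \ge\ 1-\sqrt{2n\,(C_3qm^2n/p)^q}.
\end{equation}
Here $P_{j,D}$ is the law of $n$ independent samples from $\cN(0,D\Omega_j^{-1}D^\top)$, the suprema are over block diagonal $D$ with blocks in $\G$, and $C_3=2\cdot10^5\quad\bullet$

To apply Theorem 3, take $\Omega_x^*=\Omega_0$, $D_x=I$ and $\Omega_y^*\in\{\Omega_0,\Omega_1\}$. The $x$ data then carry no information. For $0<\epsilon<1$, $q=\lceil1/\epsilon\rceil$ and $n\le p^{1-\epsilon}$, the quantity under the square root in (\ref{lb}) is ${\cal O}(p^{-\epsilon})$. Together with Theorem 2(iv), this gives the dichotomy.

{\bf Corollary 1}. Fix $m$ and a closed group $\G\subseteq GL(m,\mathbb{R})$.
\begin{itemize}
\item[(i)] If $\G$ has no nontrivial compact subgroup, then for all fixed $\kappa$ and $\beta$, a differential graph with at most $s$ edges, each of strength at least $\beta$, can be recovered exactly from ${\cal O}(s\ln p)$ samples with probability at least $1-p^{-\tau}$.
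\item[(ii)] Otherwise, for $\kappa=\kappa_0$ and every $\epsilon\in(0,1)$, there is a constant $\beta>0$ for which $p^{1-\epsilon}$ samples cannot distinguish no change from the appearance of one edge of strength at least $\beta$. For every test, the sum of the two worst-case error probabilities is at least $1-o(1)\quad\bullet$
\end{itemize}

{\bf Remark 1}: {\it Optimality of the Rates}. The rates in Theorems 1 and 2(i) cannot be improved, even if $D_x=D_y=\Omega_x^*=I$ and $d=1$. The argument is standard. Let $\kappa\ge2$, $p\ge\max(8,4s)$ and $\lambda_n\le1$. Match the nodes $1,\dots,s$ to distinct partners among the other nodes, and give each matched pair a block with entries $\pm\delta/m$, where $\delta\le1/2$. This yields at least $(p/2)^s2^{sm^2}$ matrices $\Delta^*$. Two of them at squared Frobenius distance at most $s\delta^2/4$ differ in at most $s/16$ partners and in at most $sm^2/32$ of the signs on the other edges. Each therefore has at most $2^sp^{s/16}2^{0.28sm^2}$ such neighbors, and there is a packing of log-cardinality at least $s(m^2+\ln p)/4$. The Kullback--Leibler divergences are ${\cal O}(ns\delta^2)$. With $\delta$ a small multiple of $\lambda_n$, Fano's inequality \cite[Ch.~2]{Tsybakov09} shows that every estimator has worst-case error $\|E\|_F\gtrsim\sqrt s\,\lambda_n$ with probability bounded away from zero. The packing for $s=1$ likewise gives $\|\cC(E)\|_\infty\gtrsim\lambda_n$. $\;\Box$

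{\bf Remark 2}: {\it Sample Size}. The choice $\mu^2=m(L/n)^{R/(R+1)}$ does not involve $s$, and it satisfies $\mathsf{A}(s,s)$ once $n\gtrsim(ms)^{1+1/R}L$. By Remark 1, consistency in Frobenius norm requires $n\gg s(m^2+\ln p)$. For fixed $m$, Theorem 1 thus covers the whole range of consistency up to a factor $s^{1/R}$, where $R$ is arbitrary. For bounded degree, Theorem 2(ii) removes this factor. We do not know whether it can be removed in general. Corollary 1(ii) is also nearly sharp. For fixed $m$ and $q$, ${\cal O}(p)$ samples make the sample precision matrix accurate in spectral norm, in calibrated units. The partial canonical correlations of nodes 1 and 2 do not depend on $D$, and they then separate the hypotheses. In particular, Theorem 3 is not a failure of identifiability. $\;\Box$

{\bf Remark 3}: {\it Partial Correlations}. Let $m=1$ and $\G=\T_1$. Theorem 2 recovers the pairs whose partial correlation has changed, and the sign of each change. The sizes of the changes are estimated up to the positive node-wise factors in (\ref{err}). On the other hand, Theorem 3 with $\G=\{\pm1\}$ exhibits well-conditioned GGMs in which a zero partial correlation cannot be told from a constant one with $p^{1-\epsilon}$ samples. Hence Theorem 2 cannot be obtained from uniformly consistent estimates of the two networks. $\;\Box$

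\section{Conclusions}
A sparse differential graph between dense, well-conditioned GGMs can be learned from logarithmically many uncalibrated samples exactly when the calibration group has no nontrivial compact subgroup. In that case the optimal rates of the calibrated problem are attainable. Our procedure uses a known eigenvalue bound $\kappa$. We have not optimized its constants or tested it numerically, and data-driven tuning remains to be studied.

\appendices
\section{Technical Lemmas and Proofs of Theorems 1 and 2}\label{appA}
Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\kappa$, $R$, $\tau$ and the constant $\Lambda$ of Lemma 1, and never on $C_a$ or $C_1$. We choose $\gamma$ and $C_b$ first, then $C_a$, and finally a sufficiently large $C_1$.

In all three uses of (\ref{cond}) we have $\sigma\ge s$. With $\theta=mL/(n\mu^2)$, that condition implies
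\begin{equation}\label{conseq}
\theta\le\frac1{C_1},\qquad m\theta^R\le\frac1{C_1\alpha},\qquad\lambda_n^2\le\mu^2\le\frac1{C_1\sigma},\qquad n\ge C_1^2smL .
\end{equation}

Rigidity is used only in the following lemma.

{\bf Lemma 1}. Let $\G$ be rigid. There is $\Lambda=\Lambda(\G,K)$ such that
\[
\|g-h\|_F\le\Lambda\|g^\top Jg-h^\top Jh\|_F
\]
for all $J\in\cP(2K)$ and all $g,h\in\G$ with singular values in $[1/(2K),2K]$. For $\G\subseteq\T_m$, $\Lambda$ depends only on $K$. $\quad\bullet$

{\it Proof}. Suppose that the inequality fails for every $\Lambda$, and write $f=gh^{-1}$. We obtain $f_j\in\G\setminus\{I\}$ and $J_j\in\cP(2K)$, with $f_j$ and $f_j^{-1}$ bounded, such that
\begin{equation}\label{ratio}
\|f_j^\top J_jf_j-J_j\|_F\,/\,\|f_j-I\|_F\to0 .
\end{equation}
Along a subsequence, $f_j\to f\in\G$ and $J_j\to J$, so that $f^\top Jf=J$. The set $\{g\in\G:g^\top Jg=J\}$ is a compact subgroup, so it is trivial and $f=I$. By the closed subgroup theorem, for large $j$ we have $f_j=\exp X_j$, where $X_j\ne0$ lies in the Lie algebra of $\G$ and $X_j\to0$. Let $X$ be a limit point of $X_j/\|X_j\|_F$. By (\ref{ratio}), $X^\top J+JX=0$. Then the nontrivial group $\{\exp(tX):t\in\mathbb{R}\}\subseteq\G$ preserves $J$, which is a contradiction.

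For $g\in\T_m$ we have $\operatorname{ch}(J)g=\operatorname{ch}(g^\top Jg)$. It suffices to show that $\operatorname{ch}$ is Lipschitz in Frobenius norm on the convex set $\cP(8K^3)$, with a constant depending only on $K$. Differentiating $M=U^\top U$ along a segment gives $U^{-\top}\dot MU^{-1}=X+X^\top$, where $X=\dot UU^{-1}$ is upper triangular. Since $\|X\|_F\le\|X+X^\top\|_F$, we get $\|\dot U\|_F\le\|U\|\|U^{-1}\|^2\|\dot M\|_F$. $\quad\Box$

{\bf Lemma 2}. Let $S$ be the sample covariance of $\nu'\ge\nu/2$ independent $\cN(0,\Sigma)$ vectors on at most $p$ nodes, where $\Sigma\in\cP(K)$. Fix $\tau'>0$. There are $C,c_0$, depending only on $K,R,\tau'$, such that each of the following holds with probability at least $1-p^{-\tau'}$.
\begin{itemize}
\item[(a)] For all node sets $A\subseteq F$ with $|F|\le c_0n/L$,
\[
\|(S-\Sigma)^{(FF)}\|\le\frac1{2K},\qquad\|(S_{|A}-\Sigma_{|A})^{(FF)}\|\le C\sqrt{|F|L/n}.
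\]
In particular, $S^{(FF)}\in\cP(2K)$.
\item[(b)] For given matrices $P,Q$ with at most $2m$ columns, $\|P^\top(S-\Sigma)Q\|_F\le C\|P\|\|Q\|\lambda_n$. $\quad\bullet$
\end{itemize}

{\it Proof}. For a fixed matrix $M$, $\tr(M(S-\Sigma))$ is an average of independent centered Gaussian quadratic forms, each with sub-exponential norm at most $C\|M\|_F$. By Bernstein's inequality \cite[Sec.~2.8]{Vershynin18}, its absolute value is at most $C\|M\|_F(\sqrt{u/n}+u/n)$ with probability at least $1-2e^{-u}$.

For (a) with $A=\emptyset$, take $M=\xi\xi^\top$, where $\xi$ ranges over a $1/4$-net of the unit sphere on the nodes $F$. The net has at most $9^{m|F|}$ points, and there are at most $p^{|F|}$ sets of each size. A union bound with $u=C|F|L$ applies, and a small $c_0$ gives the first inequality. Conditioning on $A$ consists of inverting, restricting and inverting again. This map is Lipschitz on $\cP(2K)$ in spectral norm, which gives the general case.

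For (b), take $M=QXP^\top$, where $X$ ranges over a $1/2$-net of the Frobenius unit sphere. This net has at most $5^{4m^2}$ points. Use $u=C(m^2+\ln p)$ and $\lambda_n\le1$. $\quad\Box$

We also use the following fact \cite[Thm.~3.2.10]{Muirhead82}. If the data of fold $r$ have covariance $\Sigma_z$ and $B$ is fixed, then $S_z^{r,B}$ is distributed as the sample covariance of $\nu-m|B|$ independent $\cN(0,\Sigma_{z|B})$ vectors. If $\Sigma_z\in\cP(K)$, the restriction of $\Sigma_{z|B}$ to the nodes outside $B$ also lies in $\cP(K)$.

We apply Lemma 2 at most ${\cal O}(Rp^3)$ times, each time conditionally on data independent of the matrix in question. Choose $\tau'$ so that the total failure probability is at most $p^{-\tau}$. The rest of this appendix takes place on the event that all these applications succeed.

{\it Reduction to bounded calibrations}. By Lemma 2(a), the calibrated sample blocks $D_{z,k}^{-1}\hat\Sigma_z^{(kk)}D_{z,k}^{-\top}$ of fold $0$ lie in $\cP(2\kappa)$. Thus $N_{z,k}=D_{z,k}^{-1}$ is a feasible choice. For any feasible choice, $G_z=N_zD_z$ has singular values in $[1/(2\kappa),2\kappa]$. Condition on fold $0$ and put
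\[
T^*=G_yG_x^{-1},\qquad w=(T^*)^{-1}y,\qquad\Theta^*=G_x^{-\top}\Delta^*G_x^{-1}.
\]
The covariances $\Sigma_x,\Sigma_y,\Sigma_w$ of the normalized vectors lie in $\cP(K)$, and $\Theta^*=\Sigma_w^{-1}-\Sigma_x^{-1}$. The blocks of $T^*$ lie in $\G$. Each of $\|T^*\|$, $\|(T^*)^{-1}\|$ and $\|\Theta^*\|$ is at most $K$. The matrix $\Theta^*$ has the same block support as $\Delta^*$, and the final iterate satisfies
\begin{equation}\label{back}
E=G_x^\top(\Theta-\Theta^*)G_x .
\end{equation}
Let $A^*$ be the set of endpoints of the edges in $\cE_\Delta$, so that $|A^*|\le2s$.

{\bf Lemma 3}. For a suitable $\gamma$ and for every $e$, we have $m|B_R|\le\nu/2$ and
\[
\|(\Sigma_{z|B_R})^{(eF)}\|_F^2\le C(\mu^2|F|+m\theta^R)
\]
for $z\in\{x,y\}$ and all $F\subseteq[p]\setminus e$ with $|F|\le2s$. $\quad\bullet$

{\it Proof}. Put $b=16K^2m/\mu^2=16K^2\theta n/L$. By (\ref{conseq}), for large $C_1$,
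\[
2s\le b,\qquad2b+3\le c_0n/L,\qquad Rmb\le\nu/2 .
\]
Consider round $r$, and assume inductively that $|B_{r-1}|\le(r-1)b$. Since $B_{r-1}$ is independent of fold $r$, Lemma 2(a) applies to $S_z=S_z^{r,B_{r-1}}$ and $\Sigma_{z|B_{r-1}}$. Define
\[
\Phi(A)=\sum_{z\in\{x,y\}}\tr\,(S_{z|A})^{(ee)},\qquad\text{so that}\quad0\le\Phi(A)\le\Phi(\emptyset)\le8mK .
\]
Adding $\ell$ to $A$ lowers the term of $z$ by
\[
\tr\Big[(S_{z|A})^{(e\ell)}\big((S_{z|A})^{(\ell\ell)}\big)^{-1}(S_{z|A})^{(\ell e)}\Big]\ge\frac{\|(S_{z|A})^{(e\ell)}\|_F^2}{2K},
\]
as long as $|A|\le b$. Each greedy step therefore lowers $\Phi$ by more than $\mu_r^2/(2K)$. It follows that $|A_r|\le b$, which completes the induction.

Now let $F\subseteq[p]\setminus e$ satisfy $1\le|F|\le b$. The stopping rule and Lemma 2(a), applied to the nodes of $e\cup A_r\cup F$ outside $B_{r-1}$, give
\begin{equation}\label{inv}
\|(\Sigma_{z|B_r})^{(eF)}\|_F^2\le2\mu_r^2|F|+Cm(|A_r|+|F|+2)\frac Ln\le C\big(\mu_r^2|F|+\theta\mu^2|A_r|\big).
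\end{equation}
Here we used that a matrix with at most $2m$ rows has squared Frobenius norm at most $2m$ times its squared spectral norm.

Next consider round $r+1$, with its own $S_z$ and $\Phi$, and suppose that $A=A_{r+1}$ is nonempty. Conditioning on all of $A$ at once, and then using Lemma 2(a) and (\ref{inv}) with $F=A$, we obtain
\begin{align*}
\mu_{r+1}^2|A|&\le2K\big(\Phi(\emptyset)-\Phi(A)\big)\le4K^2\sum_z\|S_z^{(eA)}\|_F^2\\
&\le C\sum_z\|(\Sigma_{z|B_r})^{(eA)}\|_F^2+C\theta\mu^2|A|\le C'\big(\mu_r^2|A|+\theta\mu^2|A_r|\big).
\end{align*}
The constant $C'\ge1$ does not depend on $\gamma$. Choosing $\gamma^2=2C'$ yields $|A_{r+1}|\le\theta|A_r|$. Therefore $\theta\mu^2|A_R|\le\theta^R\mu^2b=16K^2m\theta^R$. Substituting this in (\ref{inv}) with $r=R$ proves the lemma. $\quad\Box$

For a given $e$, let $v_\ell$ be the larger of the Frobenius norms of the $\ell$th block columns of $V_{x,e}$ and $V_{y,e}$. Put $\omega^2=\sum_{\ell\in A^*}v_\ell^2$. The dependence on $e$ is suppressed.

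{\bf Lemma 4}. For every $e$, the matrices $J_{x,e}$, $J_{y,e}$ and $T_e^{*\top}J_{y,e}T_e^*$ lie in $\cP(2K)$, and
\begin{gather}
\sum_{\ell\in F}v_\ell^2\le\frac C{C_1}\Big(\frac{|F|}\sigma+\frac1\alpha\Big)\quad\text{whenever }|F|\le2s,\label{v}\\
\big\|T_e^{*\top}J_{y,e}T_e^*-J_{x,e}-\cB_e(\Theta^*,T^*)-\Theta^{*(ee)}\big\|_F\le C\lambda_n .\label{noise}
\end{gather}
In particular, $\omega^2\le C/C_1\le1$. Moreover,
\begin{equation}\label{noise0}
\|\cC(\bar S_x\Theta^*\bar S_{T^*}-\bar S_x+\bar S_{T^*})\|_\infty\le C\lambda_n\quad\bullet
\end{equation}

{\it Proof}. Write $B=B_R$, $S_z=S_z^{R+1,B}$ and $Y_z=S_z-\Sigma_{z|B}$ for $z\in\{x,y,w\}$. Since $T^*$ is block diagonal, $S_w=(T^*)^{-1}S_y(T^*)^{-\top}$. Definition (\ref{JW}) applied to $w$ therefore gives
\[
J_{w,e}=T_e^{*\top}J_{y,e}T_e^*,\qquad W_{w,e}^\top=(T^*)^{-1}W_{y,e}^\top T_e^* .
\]
The eigenvalue claims follow from Lemma 2(a). By Lemma 2(b), $\|Y_z^{(e\ell)}\|_F\le C\lambda_n$ for all $\ell$. For $\ell\notin e$, the $\ell$th block column of $V_{z,e}$ is $J_{z,e}S_z^{(e\ell)}$. Lemma 3 and (\ref{conseq}) now give (\ref{v}).

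The matrix in (\ref{noise}) equals
\[
J_{w,e}-J_{x,e}-W_{x,e}\Theta^*W_{w,e}^\top=J_{x,e}\,\big(S_x-S_w-S_x\Theta^*S_w\big)^{(ee)}J_{w,e}.
\]
By (\ref{key}),
\[
\big(S_x-S_w-S_x\Theta^*S_w\big)^{(ee)}=I_eY_x(I-\Theta^*S_w)I_e^\top-I_e(I+\Sigma_{x|B}\Theta^*)Y_wI_e^\top .
\]
The second term has Frobenius norm at most $C\lambda_n$ by Lemma 2(b). For the first term, $\Theta^*$ vanishes outside the nodes $A^*$, so Lemma 2(a) on $A^*\cup e$ gives $\|\Theta^*S_wI_e^\top\|\le2K^2$. Condition on the $y$ data, and apply Lemma 2(b) to $Y_x$ with $Q=(I-\Theta^*S_w)I_e^\top$. This proves (\ref{noise}). The same argument with $B=\emptyset$ proves (\ref{noise0}). $\quad\Box$

{\bf Lemma 5}. Let $(\Theta,T)$ be an iterate with $\|T\|,\|T^{-1}\|\le2K$, and put $\delta_e=\|\cB_e(\Theta,T)-\cB_e(\Theta^*,T^*)\|_F$. Then $T^+$ exists, it satisfies the same norm bounds, and
\begin{align}
\|T_k^+-T_k^*\|_F&\le C(\lambda_n+\delta_k),\label{stepT}\\
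\|Z^{(k\ell)}-\Theta^{*(k\ell)}\|_F&\le C(\lambda_n+\delta_k+\delta_\ell+\delta_{\{k,\ell\}}).\label{stepZ}
\end{align}
Put $H=\Theta-\Theta^*$, $\tilde H=HT^{-1}+\Theta^*(T^{-1}-(T^*)^{-1})$ and $h_{k\ell}=\|H^{(k\ell)}\|_F+\|\tilde H^{(k\ell)}\|_F$. Then
\begin{equation}\label{lip}
\delta_e\le C\Big[\sum_{k\in e}\sum_\ell v_\ell(h_{k\ell}+h_{\ell k})+\sum_{k,\ell}v_kv_\ell h_{k\ell}+\omega\|T_e-T_e^*\|_F\Big]\quad\bullet
\end{equation}

{\it Proof}. By Lemma 4, $T_k^*$ is feasible in (\ref{cal}), and every feasible $g$ has singular values in $[1/(2K),2K]$. The feasible set is therefore compact and nonempty. Since $\Theta^{*(kk)}=0$, (\ref{noise}) shows that the objective at $T_k^*$ is at most $C\lambda_n+\delta_k$. Hence
\[
\|(T_k^+)^\top J_{y,k}T_k^+-T_k^{*\top}J_{y,k}T_k^*\|_F\le2(C\lambda_n+\delta_k),
\]
and Lemma 1 gives (\ref{stepT}). Comparing (\ref{Z}) with (\ref{noise}) and using (\ref{stepT}) gives (\ref{stepZ}).

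By (\ref{bias}), the difference $\cB_e(\Theta,T)-\cB_e(\Theta^*,T^*)$ equals
\[
V_{x,e}HI_e^\top+(I_e+V_{x,e})\tilde HV_{y,e}^\top T_e+W_{x,e}\Theta^*(T^*)^{-1}V_{y,e}^\top(T_e-T_e^*).
\]
Expanding the first two terms in blocks gives the two sums in (\ref{lip}). In the third term only the block columns $A^*$ of $W_{x,e}$ and $V_{y,e}$ contribute, so
\begin{equation}\label{third}
\|W_{x,e}\Theta^*(T^*)^{-1}V_{y,e}^\top\|_F\le(1+\omega)K^2\omega\le C\omega .
\end{equation}
This proves (\ref{lip}). $\quad\Box$

For block diagonal $M$, put $\|M\|_{(s)}=\max_{|F|\le s}\|M_F\|_F$.

{\bf Lemma 6}. For a suitable $C_b$ there is $C_4\ge2$, not depending on $C_a$ or $C_1$, with the following property. Write $a=a_{i+1}$. If $\|T^+-T^*\|_{(s)}\le\sqrt s\,a$, then (\ref{lasso}) has a minimizer, and every minimizer satisfies
\[
\|\Theta^+-\Theta^*\|_F\le C_4\sqrt s\,a,\qquad\|\cC(\Theta^+-\Theta^*)\|_1\le C_4\,s\,a\quad\bullet
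\]

{\it Proof}. We use a standard decomposition \cite{Candes06}. Sort the blocks of a matrix $H$ by decreasing Frobenius norm and group them $j$ at a time. Then $H=\sum_rH_r$, each $H_r$ involves at most $2j$ nodes, and
\begin{equation}\label{shell}
\sum_{r\ge2}\|H_r\|_F\le\|\cC(H)\|_1/\sqrt j .
\end{equation}
The gradient at $\Theta^*$ of the smooth part of (\ref{lasso}) is
\[
\Xi=\big(\bar S_x\Theta^*\bar S_{T^*}-\bar S_x+\bar S_{T^*}\big)+(I+\bar S_x\Theta^*)(\bar S_{T^+}-\bar S_{T^*}).
\]
The first term is bounded by (\ref{noise0}), and $\lambda_n\le a$. Let $F\supseteq A^*$ have at most $4s$ nodes. The $(F,F)$ submatrix of the second term is the product of the $(F,F)$ submatrices of its two factors. By Lemma 2(a), its Frobenius norm is at most $C\|T_F^+-T_F^*\|_F\le C\sqrt s\,a$. Using (\ref{shell}) with $j=s$, we can choose $C_b$ so that for all $H$,
\[
|\tr(\Xi^\top H)|\le C_ba\big(\sqrt s\,\|H\|_F+\|\cC(H)\|_1\big).
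\]

Let $\Theta^*+H$ have objective value at most that of $\Theta^*$, and put $Q(H)=\|\bar S_x^{1/2}H\bar S_{T^+}^{1/2}\|_F$. Since $\Theta^*$ has at most $2s$ nonzero blocks,
\[
\|\cC(\Theta^*+H)\|_1-\|\cC(\Theta^*)\|_1\ge\|\cC(H)\|_1-2\sqrt{2s}\,\|H\|_F .
\]
It follows that
\begin{equation}\label{basic}
\tfrac12Q(H)^2+C_ba\|\cC(H)\|_1\le7C_ba\sqrt s\,\|H\|_F .
\end{equation}
In particular, $\|\cC(H)\|_1\le7\sqrt s\,\|H\|_F$.

If $2j\le c_0n/L$, Lemma 2(a) gives $c\|H_r\|_F\le Q(H_r)\le C\|H_r\|_F$. Since $Q$ is a seminorm, (\ref{shell}) gives
\[
Q(H)\ge c\|H\|_F-C\|\cC(H)\|_1/\sqrt j\ge\big(c-7C\sqrt{s/j}\big)\|H\|_F .
\]
Take $j$ to be a large constant multiple of $s$, which (\ref{conseq}) permits. Then $Q(H)\ge(c/2)\|H\|_F$, and (\ref{basic}) yields both bounds. It also shows that this sublevel set is bounded, so a minimizer exists. $\quad\Box$

{\it Proof of Theorem 1}. We show by induction that after $i$ iterations,
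\begin{equation}\label{ind1}
\|T-T^*\|_{(s)}\le\sqrt s\,a_i,\qquad\|\cC(\Theta-\Theta^*)\|_1\le C_4\,s\,a_i .
\end{equation}
This holds for $i=0$ if $C_a\ge K+1$. Assume it for some $i$. The matrix $\Theta^*(T^{-1}-(T^*)^{-1})$ has at most $2s$ nonzero blocks. Its Frobenius norm is at most $C\|T_{A^*}-T_{A^*}^*\|_F\le C\sqrt s\,a_i$. Hence $\sum_{k,\ell}h_{k\ell}\le Csa_i$.

By (\ref{v}) with $|F|=1$ and $\alpha=\sigma=s$, every $v_\ell$, for every $e$, is at most $\bar v=C/\sqrt{C_1s}$. For $|F|\le s$, (\ref{lip}) now gives
\[
\Big(\sum_{k\in F}\delta_k^2\Big)^{1/2}\le C\Big[(\bar v+\sqrt s\,\bar v^2)\sum_{k,\ell}h_{k\ell}+\sqrt s\,\bar v\,\|T-T^*\|_{(s)}\Big]\le\frac{C\sqrt s\,a_i}{\sqrt{C_1}}.
\]
By (\ref{stepT}), for large $C_a$ and $C_1$,
\[
\|T^+-T^*\|_{(s)}\le C\sqrt s\,\big(\lambda_n+a_i/\sqrt{C_1}\big)\le\sqrt s\,a_{i+1}.
\]
Lemma 6 completes the induction and also gives $\|\Theta^+-\Theta^*\|_F\le C_4\sqrt s\,a_{i+1}$. For $i=\lceil\log_2n\rceil$ we have $a_i\le2C_a\lambda_n$. The theorem follows from (\ref{back}). $\quad\Box$

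{\it Proof of Theorem 2}. For (i)--(iii) we have $\alpha=d$ and $\sigma=s+d^2$. Write $k\sim\ell$ if $\{k,\ell\}\in\cE_\Delta$, and let $d_k$ be the degree of $k$. By (\ref{v}) and the Cauchy--Schwarz inequality, for every $e$ and $k$,
\[
\sum_{\ell:\,\ell\sim k}v_\ell\le\Big[d\cdot\frac C{C_1}\Big(\frac d\sigma+\frac1d\Big)\Big]^{1/2}\le\frac C{\sqrt{C_1}}.
\]
The sets $F_j=\{k:d_k\ge j\}$, $1\le j\le d$, have total size at most $2s$. Applying (\ref{v}) to each of them gives
\[
\sum_{(k,\ell):\,k\sim\ell}v_kv_\ell\le\sum_kd_kv_k^2=\sum_{j=1}^d\sum_{k\in F_j}v_k^2\le\frac C{C_1}\Big(\frac{2s}\sigma+1\Big)\le\frac C{C_1}.
\]

We show by induction that after $i$ iterations the block support of $\Theta$ lies in that of $\Theta^*$, and
\[
\|\cC(\Theta-\Theta^*)\|_\infty\le a_i,\qquad\max_k\|T_k-T_k^*\|_F\le a_i .
\]
This holds for $i=0$ if $C_a\ge K+1$. If it holds for $i$, then $h_{k\ell}\le Ca_i$ for $k\sim\ell$, and $h_{k\ell}=0$ otherwise. The two bounds above and (\ref{lip}) give $\delta_e\le Ca_i/\sqrt{C_1}$ for all $e$. For large $C_a$ and $C_1$, the right sides of (\ref{stepT}) and (\ref{stepZ}) are then at most $(C_a\lambda_n+a_i)/4=a_{i+1}/2$. Thresholding at $a_{i+1}/2$ removes every non-edge, and it leaves an error of at most $a_{i+1}$ on every edge. This completes the induction.

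The final $a_i$ is at most $2C_a\lambda_n$, so (\ref{back}) gives (i) and (ii). On a missed edge we have $E^{(k\ell)}=-\Delta^{*(k\ell)}$, so (iii) follows from (i) and (ii).

For (iv) we have $\alpha=\beta^{-2}$ and $\sigma=s\beta^{-2}$. By (\ref{conseq}) and (\ref{v}), both $\lambda_n$ and $\omega$ are at most $C\beta/\sqrt{C_1}$. In the first iteration $\cB_e(0,I)=0$. By (\ref{bias}) and (\ref{third}), $\delta_e=\|\cB_e(\Theta^*,T^*)\|_F\le C\omega$. For large $C_1$, (\ref{stepZ}) gives $\|Z^{(k\ell)}-\Theta^{*(k\ell)}\|_F<\beta/(8\kappa^2)$ for all pairs. Every nonzero block of $\Theta^*$ has Frobenius norm at least $\beta/(4\kappa^2)$, which proves (iv). $\quad\Box$

\section{Technical Lemma and Proof of Theorem 3}\label{appB}
We construct a GGM in which a new edge between nodes 1 and 2 has the same effect on their marginal law as a recalibration of node 2. To tell the two apart, one must transport the orientation of node 1 to node 2 through the other nodes. We show that this information does not percolate.

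Write $\mathrm{KL}$ for the Kullback--Leibler divergence and $\mathsf{I}$ for mutual information, both in nats.

{\bf Lemma 7}. Let $P,P'$ be laws on the sphere of radius $\rho$ in $\mathbb{R}^m$, and let $\phi=\cN(0,I)$. Then
\[
\mathrm{KL}(P*\phi\,\|\,P'*\phi)\le\min(1,20\rho^2)\,\mathrm{KL}(P\|P')\quad\bullet
\]

{\it Proof}. By data processing we may assume $\rho\le1/2$. Put $f_u(z)=\exp(u^\top z-\rho^2/2)$, and let $f_P=\int f_u\,dP(u)$ be the density of $P*\phi$ with respect to $\phi$. The Cauchy--Schwarz and Jensen inequalities give
\[
(f_P-f_{P'})^2\le\|P-P'\|_1\int(f_v-1)^2\,d|P-P'|(v),\qquad\frac1{f_{P'}}\le\int\frac{dP'(u)}{f_u}.
\]
For $u,v$ on the sphere,
\[
\mathbb{E}_\phi\frac{(f_v-1)^2}{f_u}=e^{\|u-v\|^2}-2e^{\rho^2-u^\top v}+e^{\rho^2}\le e^{4\rho^2}-2+e^{\rho^2}\le10\rho^2 .
\]
So the $\chi^2$ divergence of the outputs, which dominates their $\mathrm{KL}$ divergence, is at most $10\rho^2\|P-P'\|_1^2$. Pinsker's inequality finishes the proof. $\quad\Box$

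{\it Proof of Theorem 3}. Let $\mathbb{H}\subseteq\G$ be a nontrivial compact subgroup. Averaging an inner product over $\mathbb{H}$ shows that it is orthogonal in some basis of $\mathbb{R}^m$. Using this basis at every node changes eigenvalue bounds and block norms by factors that depend only on $\G$. We may therefore assume $\mathbb{H}\subseteq O(m)$. Fix $Q\in\mathbb{H}\setminus\{I\}$, and put $N=\lfloor(p-2)/q\rfloor\ge p/(4q)$.

{\it Step 1: The two models}. Let $e_1,\dots,e_q$ be the standard basis of $\mathbb{R}^q$, and put
\[
M=I+\sum_{i=1}^{q-1}(e_i+e_{i+1})(e_i+e_{i+1})^\top,\qquad b=-(M^{-1})_{1q}.
\]
The matrix $M$ is tridiagonal with ones next to the diagonal, so $|b|=1/\det M$. Its eigenvalues lie in $[1,5]$, and the largest is at least $3$. Hence $5^{-q}\le|b|\le1/3$.

For $O\in\{I,Q\}$, define a GGM as follows. The vectors $(z_1,z_2)$ at nodes 1 and 2 have marginal precision matrix
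\[
\Pi_O=\begin{bmatrix}I&bO\\ bO^\top&I\end{bmatrix}.
\]
Put $g_0=z_1$ and $g_q=z_2$. There are $qN$ further nodes, with vectors
\begin{equation}\label{chain}
z_{ij}=\frac{g_{i-1}+g_i}{\sqrt N}+\xi_{ij},\qquad i\in[q],\ j\in[N].
\end{equation}
The hidden vectors $g_1,\dots,g_{q-1}$, the noises $\xi_{ij}$, and the vectors at any leftover nodes are $\cN(0,I)$. They are independent of each other and of $(z_1,z_2)$. Let $\Omega_0$ and $\Omega_1$ be the precision matrices of the $p$ nodes for $O=I$ and $O=Q$, respectively.

The conditional law of the other nodes given $(z_1,z_2)$ does not depend on $O$. Thus $\Omega_1-\Omega_0$ is $\Pi_Q-\Pi_I$ padded with zeros. This conditional law depends on $(z_1,z_2)$ only through the law of the layer sums $N^{-1/2}\sum_jz_{ij}$, $i\in[q]$. These have conditional mean $e_1\otimes z_1+e_q\otimes z_2$ and covariance $M\otimes I$. The $(1,2)$ block of the precision matrix is therefore $bO+(M^{-1})_{1q}I=b(O-I)$. So $\Omega_0^{(12)}=0$ and $\|\Omega_1^{(12)}\|_F\ge5^{-q}\|Q-I\|_F$.

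The covariance of $(z_1,z_2)$ has eigenvalues in $[3/4,3/2]$, and the conditional covariance of the other nodes has eigenvalues in $[1,5]$. The regression matrix of the other nodes on $(z_1,z_2)$ has norm one. Hence the joint covariance has eigenvalues in $[3/16,20]$, and $\Omega_0,\Omega_1\in\cP(20)$.

{\it Step 2: Random calibrations}. Under both hypotheses, give the nodes in (\ref{chain}) independent calibrations $D_{ij}$ drawn from the Haar measure on $\mathbb{H}$. Give node 2 the calibration $Q^\top$ under $\Omega_0$, and $I$ under $\Omega_1$. All other calibrations are $I$. The leftover nodes carry no information and are ignored.

Under both hypotheses the observed pair $(y_1(t),y_2(t))$ has precision matrix $\Pi_Q$. Moreover, $g_0(t)=y_1(t)$ and $g_q(t)=Uy_2(t)$, where $U=Q$ under $\Omega_0$ and $U=I$ under $\Omega_1$. The two mixtures thus differ only in $U$. Let $U$ be uniform on $\{I,Q\}$, and let $\mathrm{TV}$ be the total variation distance between the mixtures. The left side of (\ref{lb}) is at least $1-\mathrm{TV}$, and Pinsker's inequality gives
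\begin{equation}\label{tv}
\mathrm{TV}^2\le2\,\mathsf{I}(U;\text{data}).
\end{equation}

{\it Step 3: Reduction to synchronization}. Write $g_i(t)=\Gamma_{it}u_{it}$ as follows. For $0<i<q$, take independent Haar matrices $\Gamma_{it}\in\mathbb{H}$ and independent vectors $u_{it}\sim\cN(0,I)$. At the two ends take
\[
\Gamma_{0t}=I,\quad u_{0t}=y_1(t),\qquad\Gamma_{qt}=U,\quad u_{qt}=y_2(t).
\]
The family $u=(u_{it})$ is independent of $U$ and of all the Haar matrices.

Form a bipartite graph with \emph{node vertices} $(i,j)$, $i\in[q]$, $j\in[N]$, and \emph{sample vertices} $[i,t]$, $0\le i\le q$, $t\in[n]$. We say that $[i,t]$ is at level $i$. Join $(i,j)$ to all sample vertices at levels $i-1$ and $i$. To the link between $(i,j)$ and $[i',t]$, attach the input $X=D_{ij}\Gamma_{i't}$ and the output
\[
Y=Xu_{i't}/\sqrt N+\zeta,\qquad\zeta\sim\cN(0,I/2),
\]
with independent noises $\zeta$. The observation $y_{ij}(t)$ can be realized as the sum of the outputs on the links from $(i,j)$ to $[i-1,t]$ and $[i,t]$. Hence $\mathsf{I}(U;\text{data})\le\mathsf{I}(U;\text{all outputs}\mid u)$.

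Condition on $u$. By Lemma 7, the channel $X\mapsto Y$ on a link at $[i,t]$ contracts $\mathrm{KL}$ divergence by the factor
\[
\eta=\min(1,40\|u_{it}\|^2/N).
\]
Following \cite{Polyanskiy20}, replace $Y$ by an erasure output $\tilde Y$. With probability $\eta$, independently of everything else, the link is \emph{open} and $\tilde Y=X$. Otherwise $\tilde Y$ is an erasure symbol. If $\mathcal{Y}$ denotes the outputs on all other links, then
\[
\mathsf{I}(U;Y\mid\mathcal{Y})\le\eta\,\mathsf{I}(U;X\mid\mathcal{Y})=\mathsf{I}(U;\tilde Y\mid\mathcal{Y}).
\]
Replacing the links one at a time can therefore only increase the information about $U$.

{\it Step 4: Percolation}. The set of open links is independent of $U$ and of the Haar matrices. Suppose that no open path joins level $0$ to level $q$. Let $\mathcal{W}$ be the union of the open components that meet level $q$. At the vertices of $\mathcal{W}$, replace $\Gamma_{it}$ by $Q\Gamma_{it}$ and $D_{ij}$ by $D_{ij}Q^{-1}$. This changes $U=I$ to $U=Q$, leaves level $0$ untouched, and preserves the Haar measures. It also preserves the input on every open link, since such a link has both ends or neither end in $\mathcal{W}$. In this case the erasure outputs carry no information about $U$. Consequently,
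\begin{equation}\label{perc}
\mathsf{I}(U;\text{data})\le(\ln2)\,P(\text{an open path joins levels $0$ and $q$}).
\end{equation}

A shortest such path is self-avoiding and meets levels $0$ and $q$ only at its ends. It has $r\ge q$ node vertices and $2r$ links. There are at most $n(2N)^r(2n)^r$ candidate paths for each $r$. Each of the $r-1$ interior sample vertices lies on two links of the path, and $\mathbb{E}\|u_{it}\|^4\le3m^2$ at these vertices. At the ends, the Cauchy--Schwarz inequality gives $\mathbb{E}[\|u_{0t}\|^2\|u_{qt'}\|^2]\le\frac94\cdot3m^2$. A given path is thus open with probability at most $\frac94(40/N)^{2r}(3m^2)^r$.

Put $\chi=C_3qm^2n/p$. If $\chi\ge1$, then (\ref{lb}) is trivial. Otherwise, since $N\ge p/(4q)$, the probability in (\ref{perc}) is at most
\[
\frac94\,n\sum_{r\ge q}\Big(\frac{19200\,m^2n}N\Big)^r\le\frac94\,n\sum_{r\ge q}\Big(\frac\chi2\Big)^r\le\frac98\,n\chi^q .
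\]
By (\ref{tv}) and (\ref{perc}), $\mathrm{TV}^2\le2n\chi^q$. This proves (\ref{lb}). $\quad\Box$

\end{document}
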